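\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\toP}{\overset{\PP_0^n}{\to}}

\title{Posterior explosion of fully-connected Bayesian neural networks\\ with Gaussian priors on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully-connected Bayesian neural networks (BNNs) with standard Gaussian priors are known to have near-minimax posterior concentration rates, provided that the output is truncated at a known bound of the regression function. Regression networks are rarely truncated in practice. We show that the truncation cannot be removed. With the same prior and architecture, and for every smooth regression function, the $L_2$ error of a posterior draw exceeds $\exp(c\log^2 n)$ with probability tending to one. This happens for the uniform design above an explicit dimension, and for a polynomial design density in every dimension. If the truncation is kept, the posterior is inconsistent in the supremum norm. Both facts follow from a general theorem: just outside the convex hull of the training inputs, the posterior is as diffuse as the prior on the exponential scale. The theorem holds for deep networks whenever the weight variance exceeds the He scaling by a fixed factor, and this threshold is sharp. It covers every Leaky-ReLU activation with a positive slope, and the ReLU activation on small input domains.
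\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) \citep{mackay,neal} places a prior on the parameters of a deep neural network (DNN) and predicts with draws from the posterior. The spread of the draws is reported as the uncertainty of the prediction. The usual frequentist justification of this procedure is a posterior concentration theorem, which says that the draws are close to the true regression function when the sample is large.

Many such theorems are available. They cover spike-and-slab priors \citep{polson}, heavy-tailed priors \citep{castillo} and priors that select the architecture \citep{ohn}. The result closest to common practice is that of \citet{kong}. They prove that a fully-connected network with logarithmic depth, suitable polynomial width and i.i.d.\ standard Gaussian parameters attains the minimax rate over H\"older classes, up to a logarithmic factor.

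One difference from practice remains. In the model of \citet{kong}, the output of the network is truncated to $[-F,F]$, where $F$ is a known bound of the true function. Truncation and related boundedness constraints appear throughout the theory of DNNs. They enter the proofs through empirical process inequalities, so they look like a technical device. One might expect a Bayesian method to do without them, since the model is well specified, the prior is proper and light-tailed, and there are far fewer parameters than observations.

This paper shows that the expectation is false. Our main results are as follows.
(1) Without truncation, the posterior under the prior and architecture of \citet{kong} is inconsistent at every smooth true function. Its $L_2$ error diverges faster than any power of $n$, and we determine the exponent. The uniform design on a cube suffices when $d>1+\sqrt{1+4\beta}$, where $\beta$ is the smoothness for which the width is tuned.
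(2) With truncation, the same posterior is inconsistent in the supremum norm, in both Gaussian and logistic regression.
(3) These failures are not caused by the unit variance alone. In sufficiently deep networks they occur for every weight variance that exceeds the He scaling by a fixed factor. Below the He scaling, the untruncated posterior is consistent at the zero function.

The proof gives a description of the exact posterior. To fit the data, the network has to cancel the exponentially large scale of the prior. We show that the posterior does so by making almost all neurons of the first layer linear on the data. The kinks of these neurons are pushed out of the convex hull of the training inputs, but the likelihood does not push them any further. A test input that lies beyond a single such kink creates a direction that the data have never constrained, and the remaining layers amplify this direction at the full rate of the prior.

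\section{Preliminaries}

\subsection{Notation}

Let $[n]:=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the order of symmetric matrices and $\vol$ for Lebesgue measure. For $x\in\R^d$, let $\tilde x:=(x,1)\in\R^{d+1}$. The input space is $\X:=[-a,a]^d$, where $a>0$ and $d$ are fixed, and $\PX$ is the law of the inputs. The $L_p(\PX)$ norm, the empirical $L_2$ norm and the supremum norm on $\X$ are $\|\cdot\|_{p,\PX}$, $\|\cdot\|_{2,n}$ and $\|\cdot\|_\infty$.

The H\"older ball $\mathcal H_d^\beta(K)$ consists of the functions on $\X$ for which the supremum norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of the derivatives of order $\lceil\beta\rceil-1$ sum to at most $K$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

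\subsection{Deep neural networks with Gaussian priors}

Fix $\nu\in[0,1)$ and let $\rho(z):=\max\{z,\nu z\}$ act coordinatewise. The DNN with depth $L$ and width $r$ is
\[
h_1(x):=\rho(U\tilde x),\qquad h_l(x):=\rho(W_lh_{l-1}(x)+b_l)\quad(2\le l\le L),\qquad f_\theta(x):=W_{L+1}h_L(x)+b_{L+1},
\]
where $h_l(x)\in\R^r$. The rows $u_1,\dots,u_r\in\R^{d+1}$ of $U$ contain the weights and biases of the first layer. We call the hyperplane $\{x:u_j^\top\tilde x=0\}$ the \emph{kink} of the $j$th neuron.

Under the prior $\Pi$, all parameters are independent. The entries of $U$ and of the $b_l$ are $N(0,1)$, and the entries of the $W_l$ are $N(0,s^2)$. The \emph{gain} of a layer is
\[
\chi:=s^2rm_\nu,\qquad\text{where } m_\nu:=(1+\nu^2)/2 .
\]
The standard Gaussian prior is $s=1$, and the scaling of \citet{he} is $\chi=1$. The numbers $L$, $r$ and $s$ may depend on $n$.

It is convenient to put $\tilde h_l:=(h_l,1/s)$ and $G_l:=(W_l/s,\,b_l)$. Then $G_l$ has i.i.d.\ $N(0,1)$ entries and $W_lh_{l-1}+b_l=sG_l\tilde h_{l-1}$. We write $\Phi$ for the map from the pre-activations of the second layer to the output, so that $f_\theta(x)=\Phi(sG_2\tilde h_1(x))$.

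\subsection{Posterior concentration results for BNNs}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\in[n]$, with $X_i\sim\PX$ and joint law $\PP_0^n$. Let $T_F(z):=\min\{\max\{z,-F\},F\}$, and let $\phi$ be the sigmoid function. We consider three models:
\begin{align}
Y\mid X&\sim N(f_\theta(X),\sigma^2),\label{G}\\
Y\mid X&\sim N(T_F\circ f_\theta(X),\sigma^2),\label{GT}\\
Y\mid X&\sim\operatorname{Bernoulli}(\phi\circ T_F\circ f_\theta(X)).\label{LT}
\end{align}
The true conditional law is $N(f_0(X),\sigma_0^2)$ in \eqref{G} and \eqref{GT}, and $\operatorname{Bernoulli}(\phi\circ f_0(X))$ in \eqref{LT}. In the truncated models we assume $\|f_0\|_\infty<F$. The variance $\sigma_0^2>0$ is either known, or $\sigma^2$ has an independent prior whose density is continuous and positive at $\sigma_0^2$. The posterior is denoted by $\Pi_n$.

\citet{kong} take, for suitable constants $C_L$ and $C_r$,
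\begin{equation}\label{KK}
L=\lceil C_L\log n\rceil,\qquad r=\big\lceil C_rn^{\frac{d}{2(2\beta+d)}}\big\rceil .
\end{equation}
For a class of priors that includes $s=1$, every design $\PX$ and every $f_0\in\mathcal H_d^\beta(K)$, they show that the posteriors of \eqref{GT} and \eqref{LT} concentrate in $L_2(\PX)$ at the rate $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor. Bounded or truncated outputs are also used by \citet{schmidt}, \citet{kohler} and \citet{ohn}. Without truncation, rates are available in weaker losses, such as the R\'enyi divergence for fractional posteriors \citep{agapiou}. To our knowledge, it was not known whether the posterior of \eqref{G} is consistent in $L_2(\PX)$, or whether those of \eqref{GT} and \eqref{LT} are consistent in the supremum norm.

\subsection{Instability results}

The exponential growth of random networks with $\chi>1$ is well known \citep{he,hanin}. It is a property of the prior. It does not transfer directly to the posterior, which lives on a set of exponentially small prior probability where the growth has been cancelled at all training inputs.

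\citet{hein} show that ReLU classifiers are overconfident as the input tends to infinity. Closest to our work, \citet{izmailov} show that if the training inputs lie in a proper subspace, then the posterior of the first-layer weights equals the prior in the orthogonal directions. They use this to explain failures under covariate shift. We apply their observation to the second layer. In our setting the inputs have full rank and there need be no covariate shift. The linear dependence is created by the posterior itself.

Classical relatives of our results are the instability of polynomial least squares of high degree \citep{cohen} and the examples of Bayesian inconsistency of \citet{freedman} and \citet{diaconis}.

\section{Two estimates for fully-connected DNNs with Gaussian parameters}\label{sec3}

The results of this section concern only the prior. We use the following conditions.

\begin{assumption}\label{A1}
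There are constants $\gamma\in(0,1/2)$ and $\chi_0>1$ such that, for large $n$,
\[
n^\gamma\le r\le n^{1-\gamma},\qquad L\le n^{o(1)},\qquad s=O(1),\qquad \chi\ge\chi_0,\qquad \frac{L\log\chi}{\log n}\to\infty .
\]
\end{assumption}

\begin{example}[Fixed variance]
If $s$ is fixed, the last two conditions reduce to $L\to\infty$. In particular, the standard Gaussian prior on the architecture \eqref{KK} satisfies Assumption \ref{A1} for any $\gamma<d/(2(2\beta+d))$.
\end{example}

\begin{example}[Variance of order $1/r$]
If $s^2$ is a fixed multiple, larger than one, of the He variance $1/(rm_\nu)$, the last two conditions reduce to $L/\log n\to\infty$.
\end{example}

\begin{assumption}\label{A2}
$\PX$ has a bounded density on $\X$ which is continuous and positive in the interior. Also, $f_0\in\mathcal H_d^{\beta_0}(K)$ for some $K>0$ and $\beta_0>d/\gamma$.
\end{assumption}

Every $f_0\in C^\infty(\X)$ is admissible. The first theorem shows that the logarithmic prior cost of fitting such a function is of order $r$, although the network has about $Lr$ neurons and $Lr^2$ parameters.

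\begin{theorem}\label{mass}
Under Assumptions \ref{A1} and \ref{A2}, there are constants $C$ and $M_*>0$ such that
\[
\Pi\big(\|f_\theta-f_0\|_{2,\PX}\le Cn^{-1/2}\big)\ge e^{-M_*r}
\]
for large $n$. The constant $M_*$ depends only on $(a,d,\nu)$, and $M_*\to0$ as $a\to0$.
\end{theorem}

The proof is given in Appendix \ref{appmass}. \citet{nagayasu} and \citet{buzaglo} obtain prior mass by switching off redundant neurons. That costs at least a constant per neuron, which is too much for our purpose. We keep the redundant neurons linear instead, and shrink the relative variation of their inputs slowly with depth. The costs of the layers then form a convergent series.

For the rest of the paper, we fix $\epsilon\in(0,1/2)$ and put
\[
H_n:=\chi^{(1-\epsilon)L/2}.
\]
Under Assumption \ref{A1}, $H_n$ exceeds every power of $n$. The second theorem shows that it is very costly to keep the output moderate in a number of independent directions proportional to $r$.

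\begin{theorem}\label{persist}
Under Assumption \ref{A1}, there are $\eta_0,M_0>0$, depending only on $(\epsilon,\chi_0,\nu)$, with the following property. Fix $\eta\in(0,\eta_0]$ and $M>0$, where $M\le M_0$ if $\nu=0$. Let $k:=\lceil\eta r\rceil$, and let $y_1,\dots,y_k\in\R^m$, with $m$ arbitrary, satisfy
\begin{equation}\label{indep}
\dist\big(y_i,\spn(y_1,\dots,y_{i-1})\big)\ge n^{-8}\qquad\text{for all } i\in[k].
\end{equation}
Let $\Phi$ be drawn from the prior, and let $G$ be an independent $r\times m$ standard Gaussian matrix. Then for large $n$, uniformly in the $y_i$,
\[
\PP\Big(\max_{i\in[k]}|\Phi(sGy_i)-\Phi(sGy_1)|\le2H_n\Big)\le e^{-Mr}.
\]
\end{theorem}

The proof is given in Appendix \ref{apppersist}. The restriction on $M$ for $\nu=0$ is needed, since a whole ReLU layer can be switched off with probability about $2^{-r}$.

\section{Posterior explosion}\label{sec4}

\subsection{Condition on the activation function}

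Our argument requires the exponent in Theorem \ref{persist} to exceed that in Theorem \ref{mass}. The following condition ensures this.

\begin{assumption}\label{A3}
Either $\nu>0$, or $\nu=0$ and $a\le a_0$. Here $a_0=a_0(d,\epsilon,\chi_0)>0$ is such that $4M_*\le\min\{M_0,1/32\}$ for all $a\le a_0$.
\end{assumption}

Thus there is no restriction for a Leaky-ReLU with a positive slope. For the ReLU, the inputs must lie in a small cube of fixed size. Such designs are allowed in \citet{kong}, whose results hold for every $\PX$.

\subsection{Results on nonparametric Gaussian regression}

We first describe the posterior of the first layer. Under the prior, a fixed positive fraction of the kinks meet $\X$. Under the posterior, almost none do.

\begin{theorem}\label{linear}
Consider model \eqref{G} under Assumptions \ref{A1}--\ref{A3}. For every $\delta>0$,
\[
\Pi_n\Big(\text{at most $\delta r$ kinks meet $\X$, and }\ \frac1n\sum_{i=1}^n(Y_i-f_\theta(X_i))^2\le\sigma_0^2+\delta\Big)\toP1 .
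\]
\end{theorem}

We measure how far a point $x$ lies outside the training inputs by the volume of the set of hyperplanes that separate it from them,
\[
v_n(x):=\vol\Big\{u\in\R^{d+1}:\ |u|\le1,\ \max_{i\in[n]}u^\top\tilde X_i<0<u^\top\tilde x\Big\}.
\]
This quantity is positive exactly when $x$ is outside the convex hull of $X_1,\dots,X_n$. The following is our main theorem.

\begin{theorem}\label{main}
Consider model \eqref{G} under Assumptions \ref{A1}--\ref{A3}. Let $(x_n)$ be a bounded deterministic sequence in $\R^d$ such that $r\,v_n(x_n)\to\infty$ in probability. Then
\[
\sup_{y\in\R}\ \Pi_n\big(|f_\theta(x_n)-y|\le\chi^{(1-\epsilon)L/2}\big)\toP0 .
\]
\end{theorem}

The prior scale of $f_\theta(x_n)$ is $\chi^{(1+o(1))L/2}$, so credible intervals at $x_n$ are as long as those of the prior on the exponential scale. The usual Monte Carlo prediction also fails. Conditioning on all draws but one shows that the average of $B$ independent posterior draws exceeds $H_n/B$ in absolute value at $x_n$, with probability tending to one.

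Theorem \ref{main} applies to every fixed point outside $\X$, however close to $\X$. It also applies inside $\X$, because a random sample leaves small gaps at the corners.

\begin{assumption}\label{A4}
There is $\kappa>0$ such that $\PX([a-t,a]^d)\asymp t^\kappa$ as $t\to0$, and $r^\kappa/n\to\infty$.
\end{assumption}

The uniform design has $\kappa=d$. The density proportional to $\prod_j(a^2-(x^{(j)})^2)^\alpha$, with $\alpha\in\mathbb N$, has $\kappa=d(\alpha+1)$.

\begin{theorem}\label{L2}
Consider model \eqref{G} under Assumptions \ref{A1}--\ref{A4}. Then
\[
\Pi_n\Big(\chi^{(1/2-\epsilon)L}\le\|f_\theta-f_0\|_{1,\PX}\le\|f_\theta-f_0\|_{2,\PX}\le\chi^{(1/2+\epsilon)L}\Big)\toP1 .
\]
\end{theorem}

For $\nu>0$ the number $\epsilon$ is arbitrary, so Theorem \ref{L2} identifies the exponent of the error. We now specialize to the setting of \citet{kong}.

\begin{corollary}\label{cor}
Consider model \eqref{G} with the standard Gaussian prior and the architecture \eqref{KK}, under Assumption \ref{A3}. Suppose that $\PX$ is uniform and $d>1+\sqrt{1+4\beta}$, or that $d$ is arbitrary and $\PX$ has the polynomial density above with $\alpha+1>2(2\beta+d)/d^2$. Then there is $c>0$ such that the following hold.
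\begin{enumerate}
\item[a)] For every $f_0\in C^\infty(\X)$, we have $\E_0\,\Pi_n\big(\|f_\theta-f_0\|_{2,\PX}>e^{c\log^2n}\big)\to1$.
\item[b)] The same expectation has upper limit one for every $f_0$ in a dense $G_\delta$ subset of $\mathcal H_d^\beta(K)$, equipped with the supremum norm.
\end{enumerate}
\end{corollary}

For example, the uniform design suffices for $d\ge4$ when $\beta=1$, and for $d\ge5$ when $\beta=2$. The networks in Corollary \ref{cor} have $O(n^{d/(2\beta+d)}\log n)=o(n)$ parameters, so the divergence is not an effect of overparameterization.

\subsection{Results on truncated Gaussian and logistic regression}

Truncation limits the height of the spikes but does not remove them.

\begin{theorem}\label{sup}
Under Assumptions \ref{A1}--\ref{A4}, the posterior of model \eqref{GT} satisfies
\[
\Pi_n\big(\|T_F\circ f_\theta-f_0\|_\infty\ge F-\|f_0\|_\infty\big)\toP1,
\]
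and the posterior of model \eqref{LT} satisfies
\[
\Pi_n\big(\|\phi\circ T_F\circ f_\theta-\phi\circ f_0\|_\infty\ge\phi(F)-\phi(\|f_0\|_\infty)\big)\toP1 .
\]
\end{theorem}

Hence, for the designs of Corollary \ref{cor}, the posteriors that \citet{kong} show to be near-minimax in $L_2(\PX)$ are inconsistent in the supremum norm at every smooth true function. The proofs for this section are given in Appendix \ref{appB}.

\section{Sharpness of the variance threshold}

Theorem \ref{L2} applies to $f_0=0$ and any fixed gain $\chi>1$. It cannot be extended to any fixed gain $\chi<1$.

\begin{theorem}\label{sub}
Consider model \eqref{G} with $f_0=0$, any design on $\X$ and any width. Suppose that $\limsup_n\chi<1$ and $L/\log n\to\infty$. Then $\Pi_n(\|f_\theta\|_{2,\PX}>\delta)\toP0$ for every $\delta>0$.
\end{theorem}

The proof is given in Appendix \ref{appC}. The He scaling, which was introduced as a rule for initialization, is therefore the boundary between posterior consistency and posterior explosion at the zero function.

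\section{Discussions}

The concentration theorems of \citet{kong} are unaffected by our results. What we have shown is that truncation is a substantive part of their procedure. Without it, a posterior that fits the training data can have an error of nearly the size of a prior draw.

Several cases remain open. We do not treat the critical gain $\chi=1$, or nonconstant true functions when $\chi<1$. For the ReLU on a large domain, the posterior may switch off most of a layer, and a different argument would be needed. For true functions of smoothness exactly $\beta$ under \eqref{KK}, we obtain only the generic statement in Corollary \ref{cor}b). The results concern deterministic architectures, and do not cover a prior on the width. Finally, they concern posterior draws and their finite averages. The exact posterior mean could benefit from cancellation, and we make no claim about it.

\appendix
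\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec3}}

All statements below are for sufficiently large $n$. Assumption \ref{A1} gives $s^2\ge1/r$, $\chi\le n$ and $n^C=\chi^{o(L)}$ for every $C$.

\subsection{Proof of Theorem \ref{mass}}\label{appmass}

We use the following consequence of the data processing inequality for probability measures $P$ and $Q$:
\begin{equation}\label{dp}
Q(E)\ge1/2\quad\Longrightarrow\quad P(E)\ge\tfrac14\exp\{-2\operatorname{KL}(Q\|P)\}.
\end{equation}

\paragraph{Step 1: a small approximating network.}
By Theorem 3.1 of \citet{petersen}, for $t\in(0,1/2)$, a function in $\mathcal H_d^{\beta_0}(K)$ is within $O(t)$, in Lebesgue $L_2$ norm, of a ReLU network of bounded depth with $O(t^{-d/\beta_0})$ nonzero parameters, each of size at most $t^{-C}$. Take $t=n^{-1/2}$. As in Appendix A of \citet{kong}, replace each ReLU by $(\rho(z)+\nu\rho(-z))/(1-\nu^2)$, and use homogeneity to multiply the $i$th hidden layer by $n^{-C'i}$ for a large $C'$.

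We obtain a network $f^*$ with activation $\rho$ and $\|f^*-f_0\|_{2,\PX}\le Cn^{-1/2}$. It has $J=O(1)$ hidden layers and $N=O(n^{d/(2\beta_0)})$ hidden neurons. Its hidden parameters are bounded by $n^{-2}$, and its output parameters by $n^{C_1}$. Put $q:=N+d+1$. Since $\beta_0>d/\gamma$,
\begin{equation}\label{q}
q/\sqrt r\le n^{-c}.
\end{equation}
For $i\in[J]$, reserve one neuron of layer $i+1$ of $f_\theta$ for each neuron of layer $i$ of $f^*$. Call these neurons \emph{special}, and all other hidden neurons \emph{idle}.

\paragraph{Step 2: the induction hypothesis.}
We construct an event, layer by layer, on which every idle neuron has constant sign on $\X$ and every special neuron is bounded by $1/n$ on $\X$. Let $\varphi_l(x)$ list the constant $1$ (with index $0$), the coordinates of $x$, and the outputs of the special neurons in layers up to $l$. On our event,
\[
\tilde h_l(x)=A_l\varphi_l(x)\qquad(x\in\X).
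\]
Here the row of $A_l$ for a special neuron is the corresponding unit vector, and the last row is $s^{-1}e_0^\top$. The row for an idle neuron is the coefficient vector of its pre-activation, multiplied by its slope, which is $1$ or $\nu$.

Let $A_{l,i}$ be the $i$th column of $A_l$. For $i\ge1$, let $B_i:=a$ for a coordinate of $x$ and $B_i:=1/n$ for a special neuron. Define
\[
\Gamma_l:=A_l^\top A_l,\qquad c_l^2:=\min\{v^\top\Gamma_lv:v_0=1\},\qquad\omega_l:=\sum_{i\ge1}B_i|A_{l,i}|.
\]
Thus $c_l$ is the distance from $A_{l,0}$ to the span of the other columns. For a large constant $l_0$, put
\[
p_l:=(l+l_0)^{-3},\qquad\delta_l:=5/(l+l_0).
\]
We will maintain
\begin{equation}\label{ind}
\omega_l\le p_lc_l,\qquad\tfrac12I\preceq\Gamma_l\preceq n^{2l}I .
\end{equation}

\paragraph{Step 3: the idle neurons of layer $l+1$.}
Condition on layers $1,\dots,l$ and assume \eqref{ind}. A neuron whose row of $G_{l+1}$ is $g$ has pre-activation $sg^\top A_l\varphi_l(x)$. Its sign is constant on $\X$ on the symmetric event
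\[
E:=\Big\{|g^\top A_{l,0}|>\sum_{i\ge1}B_i|g^\top A_{l,i}|\Big\}.
\]
Let $e$ be the unit vector along the component of $A_{l,0}$ orthogonal to the other columns. Put $\Sigma:=I+((1+\delta_l)^2-1)ee^\top$. Under $N(0,\Sigma)$ and given $(g^\top A_{l,i})_{i\ge1}$, the variable $g^\top A_{l,0}$ is normal with standard deviation at least $c_l$. Hence $E^c$ has probability at most $\omega_l/c_l\le p_l$. Let $Q$ be $N(0,\Sigma)$ conditioned on $E$. Then
\[
\operatorname{KL}(Q\|N(0,I))\le-\log(1-p_l)-\log(1+\delta_l)+\frac{\delta_l+\delta_l^2/2}{1-p_l}\le C(\delta_l^2+p_l).
\]

Let $\lambda(g)\in\{1,\nu\}$ be the slope of the neuron. Since $Q$ is symmetric and $\lambda(g)^2+\lambda(-g)^2=2m_\nu$, we have $\E_Q[\lambda(g)^2gg^\top]=m_\nu\E_Q[gg^\top]$. By the Cauchy--Schwarz inequality, $\|\E_Q[gg^\top]-\Sigma\|\le C\sqrt{p_l}$. The range of $A_l$ has dimension at most $q$. So if the idle rows $g_j$ are i.i.d.\ from $Q$, Chebyshev's inequality in the Frobenius norm shows that, with probability at least $1/2$,
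\begin{equation}\label{lln}
(1-\zeta_l)\Sigma\preceq\frac1{rm_\nu}\sum_{j\text{ idle}}\lambda(g_j)^2g_jg_j^\top\preceq(1+\zeta_l)\Sigma,\qquad\zeta_l:=C\big(\sqrt{p_l}+q/\sqrt r\big),
\end{equation}
as quadratic forms on that range. By \eqref{dp}, the prior probability that all idle rows lie in $E$ and satisfy \eqref{lln} is at least $\frac14\exp\{-Cr(\delta_l^2+p_l)\}$.

We check \eqref{ind} for $l+1$ on this event. By \eqref{q} and $L\le n^{o(1)}$, we can take $l_0$ so large that $\zeta_l\le0.1/(l+l_0)$ for all $l\le L$ and $\prod_{l\le L}(1-\zeta_l)\ge1/2$. The matrix $\Gamma_{l+1}$ is block diagonal. Its block for the new special neurons is the identity. Its other block is $s^{-2}e_0e_0^\top$ plus a matrix that lies between $(1-\zeta_l)$ and $(1+\zeta_l)$ times
\[
\chi A_l^\top\Sigma A_l=\chi\big[\Gamma_l+((1+\delta_l)^2-1)c_l^2e_0e_0^\top\big].
\]
Starting from $\Gamma_1\succeq I$, which Step 4 provides, this gives the bounds on $\Gamma_{l+1}$ in \eqref{ind}. Since there are no special neurons after layer $J+1$, it also gives
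\begin{equation}\label{last}
\Gamma_L\succeq\tfrac12\chi^{L-J-1}I .
\end{equation}
Moreover,
\[
c_{l+1}\ge\sqrt{\chi(1-\zeta_l)}\,(1+\delta_l)c_l,\qquad\omega_{l+1}\le\sqrt{\chi(1+\zeta_l)}\,\omega_l+\frac Nn\mathbb I(l\le J).
\]
For $l_0\ge25$, it follows that
\[
\frac{\omega_{l+1}}{c_{l+1}}\le\Big(1-\frac4{l+l_0}\Big)p_l+\frac{2N}n\mathbb I(l\le J)\le\Big(1-\frac3{l+l_0}\Big)p_l\le p_{l+1}.
\]

\paragraph{Step 4: the first layer.}
Put $\tau:=\min\{1,p_1/(2da)\}$. Let $Q$ be the law of $(w,b)\sim N(0,\tau^2I_d)\otimes N(0,1)$ conditioned on $|b|>a\sum_j|w^{(j)}|$. The excluded set has probability at most $da\tau\le p_1/2$. Hence $\operatorname{KL}(Q\|N(0,I))\le d\log(1/\tau)+p_1$.

Apply the argument for \eqref{lln} to $(w/\tau,b)$. With $Q^{\otimes r}$-probability at least $1/2$, we get $c_1^2\ge(1-\zeta_1)rm_\nu$, $\omega_1\le da\tau\sqrt{(1+\zeta_1)rm_\nu}$ and $I\preceq\Gamma_1\preceq n^2I$. So \eqref{ind} holds for $l=1$ on an event of prior probability at least $\frac14\exp\{-2r(d\log(1/\tau)+p_1)\}$.

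\paragraph{Step 5: the special neurons and the output.}
The coefficient vector $sA_l^\top g$ of a special neuron in layer $l+1$ has conditional law $N(0,s^2\Gamma_l)$, independently of the other rows. We require it to be within $n^{-C_1-4}$, coordinatewise, of the parameters of the corresponding neuron of $f^*$, padded with zeros. Its output is then bounded by $2q\max\{1,a\}n^{-2}\le1/n$, as assumed in Step 2. We impose the same requirement on the output neuron.

The quadratic form in the Gaussian density is bounded on these boxes. This follows from \eqref{ind} and $s^2\ge1/r$ for the special neurons, and from \eqref{last} for the output. So each requirement has conditional probability at least $\exp(-CqL\log n)$. By induction over the layers, each special neuron is within $n^{-C_1-3}$ of its counterpart in $f^*$. Therefore $\|f_\theta-f^*\|_\infty\le1/n$.

Multiplying the conditional probabilities, the event we have constructed has prior probability at least
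\[
\exp\big\{-2rd\log(1/\tau)-Cr/l_0-O(q^2L\log n)\big\},
\]
where $C$ depends only on $(d,\nu)$. The last term is $o(r)$ by \eqref{q}. We may thus take $M_*=2d\log(1/\tau)+(C+1)/l_0$. As $a\to0$, we can let $l_0\to\infty$ so slowly that $\tau=1$, and then $M_*\to0$. \qed

\subsection{Proof of Theorem \ref{persist}}\label{apppersist}

Choose $\epsilon_1>0$ with $1-3\epsilon_1\ge\chi_0^{-\epsilon/8}$. Let $\alpha\in(0,1/2)$ be a small constant, chosen below. Put $y_{1,i}:=y_i$. For $l\ge2$, let $y_{l,i}$ be the value of $\tilde h_l$ when the second layer has pre-activation $sGy_i$. Fix $i$ and define
\[
\mathcal W_l:=\spn(y_{l,1},\dots,y_{l,i-1}),\qquad D_l:=\min\{\dist(y_{l,i},\mathcal W_l),\ \alpha|y_{l,i}|\}.
\]
By \eqref{indep}, $D_1\ge\alpha n^{-8}$.

Condition on the first $l$ layers. Write $y:=y_{l,i}$ and $D:=D_l$, and let $G'$ be the Gaussian matrix of the next layer. The component of $y$ orthogonal to $\mathcal W_l$ has length at least $D$. After enlarging the probability space, we can therefore write
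\[
G'y=\mu+Dg,
\]
where $\mu\sim N(0,(|y|^2-D^2)I_r)$, and $g\sim N(0,I_r)$ is independent of $\mu$ and of the restriction of $G'$ to $\mathcal W_l$ jointly. Let $V\subset\R^r$ be the span of the vectors $\rho(G'y_{l,j})$, $j<i$. Then $\dim V\le k$, the vector $g$ is independent of $(\mu,V)$, and
\begin{equation}\label{step}
\dist(y_{l+1,i},\mathcal W_{l+1})\ge s\dist(\rho(\mu+Dg),V),\qquad|y_{l+1,i}|\ge s|\rho(G'y)|.
\end{equation}

\paragraph{A sharp bound for one layer.}
Let $\Lambda$ be the diagonal matrix with entries $\rho'(\mu_j)$. Then
\[
\rho(\mu+Dg)=\rho(\mu)+D\Lambda g+Dz,\qquad|z_j|\le|g_j|\,\mathbb I(|\bar\mu_j|\le2\alpha|g_j|),
\]
where the $\bar\mu_j$ are the standardized coordinates of $\mu$. The squares of these upper bounds are i.i.d.\ and sub-exponential, with mean $O(\alpha)$. If $\alpha$ is small enough, then $|z|\le\epsilon_1\sqrt{rm_\nu}$ except with probability $e^{-cr}$.

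A centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates \citep{anderson}. Applied conditionally on $(\mu,V)$, this shows that, for every $t$,
\[
\PP\big(\dist(\rho(\mu)/D+\Lambda g,V)\le t\big)\le\PP\big(\dist(\Lambda g,V)\le t\big)\le\PP\big(|\Lambda g|-|P_V\Lambda g|\le t\big),
\]
where $P_V$ is the orthogonal projection. The variable $|\Lambda g|^2$ is a sum of $r$ i.i.d.\ nonnegative variables with mean $m_\nu$. Given $(\mu,V)$, the variable $|P_V\Lambda g|$ is a $1$-Lipschitz function of $g$ with mean at most $\sqrt k$. Hence, for small $\eta_0$ and $t=(1-2\epsilon_1)\sqrt{rm_\nu}$, the last probability is at most $2e^{-cr}$.

Finally, $|\rho(G'y)|\ge(1-\epsilon_1)\sqrt{rm_\nu}\,|y|$ except with probability $e^{-cr}$. By \eqref{step},
\begin{equation}\label{sharp}
D_{l+1}\ge(1-3\epsilon_1)\sqrt\chi\,D_l
\end{equation}
except with conditional probability $4e^{-c_1r}$, where $c_1$ depends only on $(\epsilon,\chi_0,\nu)$.

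\paragraph{A crude bound for one layer when $\nu>0$.}
Given $(\mu,V)$, the vector $(\rho(\mu+Dg)-\rho(\mu))/D$ has norm at most $|g|$ and density at most $\nu^{-r}$. We may assume $k\le r/2$. For $R\ge1\ge t$, the points of norm at most $R\sqrt r$ within distance $t\sqrt r$ of a translate of $V$ form a set of volume at most $C^r(Rt)^{r/2}$. So
\[
\PP\big(\dist(\rho(\mu+Dg),V)\le tD\sqrt r\big)\le e^{-(R-1)^2r/2}+(C/\nu)^r(Rt)^{r/2}.
\]
Also, $|\rho(G'y)|\ge\nu|G'y|$, so $\PP(|\rho(G'y)|\le t\sqrt r|y|)\le(Ct/\nu)^r$. Choose first $R$ and then $t$ in terms of $M$. We find that
\begin{equation}\label{crude}
D_{l+1}\ge t\sqrt\chi\,D_l
\end{equation}
except with conditional probability $e^{-2Mr}$.

\paragraph{Conclusion.}
If $\nu=0$, take $M_0:=c_1/2$. Then \eqref{sharp} holds for all $i$ and $l$ except with probability $4kLe^{-2Mr}$.

If $\nu>0$, let $J':=\lceil2M/c_1\rceil$. For a given $i$, the probability that \eqref{sharp} fails in at least $J'$ layers is at most $(4L)^{J'}e^{-2Mr}$. In the layers where it fails, we use \eqref{crude}.

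In both cases, outside an event of probability at most $e^{-Mr}/2$,
\[
s\dist\big(y_{L,i},\spn(y_{L,1},\dots,y_{L,i-1})\big)\ge n^{-C}\chi^{(1/2-\epsilon/8)L}\qquad\text{for all } i\in[k].
\]
Given the hidden layers and the first $i-1$ outputs, the $i$th output is normal with the left-hand side as its standard deviation. For $i\ge2$, it therefore falls within $2H_n$ of the first output with conditional probability at most $\chi^{-\epsilon L/4}$. The product of these bounds is $\chi^{-\epsilon L(k-1)/4}\le e^{-Mr}/2$, because $L\log\chi\to\infty$. \qed

\section{Proofs for Section \ref{sec4}}\label{appB}

Appendix \ref{B1} transfers prior bounds to the posterior. Appendices \ref{B2} and \ref{B3} describe the first layer, and Appendix \ref{B4} proves the explosion at a point. These four parts apply to all three models. The theorems are deduced in Appendix \ref{B5}.

\subsection{Auxiliary lemma for the posterior}\label{B1}

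The following argument is standard; see \citet{ghosal}.

\begin{lemma}\label{transfer}
Suppose that $\Pi(\|f_\theta-f_0\|_{2,\PX}\le Cn^{-1/2})\ge\pi_n$.
\begin{enumerate}
\item[a)] Let $\mathcal N_n$ be sets of parameters which depend on the data only through the inputs. If $n^2\Pi(\mathcal N_n)/\pi_n\to0$ in probability, then $\Pi_n(\mathcal N_n)\toP0$.
\item[b)] In model \eqref{G}, let $\hat R(\theta):=n^{-1}\sum_i(Y_i-f_\theta(X_i))^2$. If $\log(1/\pi_n)=o(n)$, then $\Pi_n(\hat R(\theta)>\sigma_0^2+\delta)\toP0$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal L_n$ be the likelihood ratio relative to the truth, and let $Z_n$ be its prior mean. Restrict the prior to the ball in the statement and, if $\sigma^2$ is unknown, to $|\sigma^2-\sigma_0^2|\le1/n$. This set has prior mass at least $c\pi_n/n$. On it, the Kullback--Leibler divergence for $n$ observations is $O(1)$. Since $\E_0(\log\mathcal L_n)_+\le\E_0\mathcal L_n=1$, we also have $\E_0|\log\mathcal L_n|=O(1)$ there. Jensen's and Markov's inequalities give $Z_n\ge\pi_n/n^2$ with probability tending to one.

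Part a) follows because $\int_{\mathcal N_n}\mathcal L_n\,d\Pi$ has conditional mean $\Pi(\mathcal N_n)$ given the inputs. For part b), note that $\Pi_n(\mathcal L_n\le Z_n/n)\le1/n$. Maximizing over $\sigma^2$ gives
\[
\frac2n\log\mathcal L_n\le\log\frac{\sigma_0^2}{\hat R(\theta)}-1+\frac1{n\sigma_0^2}\sum_{i=1}^n(Y_i-f_0(X_i))^2=\log\frac{\sigma_0^2}{\hat R(\theta)}+o_P(1),
\]
which proves the claim.
\end{proof}

In the rest of this appendix, Assumptions \ref{A1}--\ref{A3} hold and $M:=4M_*$. Theorem \ref{persist} applies with this $M$. By Theorem \ref{mass} and Lemma \ref{transfer}, events of prior probability $O(e^{-Mr/2})$ have posterior probability tending to zero. Define
\[
\mathcal B:=\Big\{\theta:\max_{i\in[n]}|f_\theta(X_i)|\le n\Big\}.
\]

\subsection{Almost all first-layer neurons are linear on the data}\label{B2}

Slabs between parallel hyperplanes form a class of finite VC dimension. By the $\varepsilon$-net theorem \citep{haussler}, with probability tending to one, every slab of $\PX$-mass at least $C\log n/n$ contains a training input. We fix inputs with this property.

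\begin{lemma}\label{few}
For every $\delta\in(0,1)$, we have $\Pi(\mathcal B\cap\{\text{more than $\delta r$ kinks meet }\X\})\le3e^{-Mr}$ for large $n$.
\end{lemma}

\begin{proof}
Let $\mathcal K_\tau$ be the set of $u=(w,b)$ with $\tau\le|w|\le1/\tau$ whose kink meets $(1-\tau)\X$. As $\tau\to0$, the Gaussian measure of the set of $u\notin\mathcal K_\tau$ whose kink meets $\X$ tends to zero. Fix $\tau$ so small that, except with prior probability $e^{-Mr}$, at most $\delta r/2$ neurons are of this kind. It remains to treat the case where at least $\delta r/2$ neurons lie in $\mathcal K_\tau$.

Put $k:=\lceil\eta r\rceil$ with $\eta:=\min\{\eta_0,\delta/10\}$, and let $\psi(u):=(\rho(u^\top\tilde X_i))_{i\in[n]}$. We claim that every subspace $\mathcal U\subset\R^n$ of dimension less than $2k$ satisfies
\begin{equation}\label{claim}
\Pi\big(u_1\in\mathcal K_\tau,\ \dist(\psi(u_1),\mathcal U)\le n^{-3}\big)\le n^{-\gamma/2}.
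\end{equation}

Suppose not. Then for some $w$, the set of $b$ for which $(w,b)$ belongs to this event has Lebesgue measure larger than $n^{-\gamma/2}$. It contains points $b_1,\dots,b_{2k}$ at mutual distances at least $\Delta:=n^{-\gamma/2}/(4k)$. Note that $\Delta\ge n^{\gamma/2}/(4n)$. The projections of the vectors $\psi(w,b_j)$ on $\mathcal U$ are linearly dependent. So there is a unit vector $\xi\in\R^{2k}$ for which the function $S(t):=\sum_j\xi_j\rho(t+b_j)$ satisfies
\[
\max_{i\in[n]}|S(w^\top X_i)|\le\sqrt{2k}\,n^{-3}.
\]
Choose $j$ with $|\xi_j|\ge(2k)^{-1/2}$. The function $S$ is affine on each of the two intervals of length $\Delta$ adjacent to $-b_j$. Since $(w,b_j)\in\mathcal K_\tau$, each third of these intervals corresponds to a slab of $\PX$-mass at least $c\Delta$, and hence contains some $w^\top X_i$. Each interval thus contains two such points at distance at least $\Delta/3$. Both slopes of $S$ are therefore at most $6\sqrt{2k}\,n^{-3}/\Delta$ in absolute value. But they differ by $(1-\nu)|\xi_j|$. This gives $1-\nu\le24kn^{-3}/\Delta\to0$, a contradiction. So \eqref{claim} holds.

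Now reveal the neurons one at a time, until $2k$ of them have been kept. Keep a neuron if it lies in $\mathcal K_\tau$ and its vector $\psi$ is at distance more than $n^{-3}$ from the span of the vectors kept before. Suppose that at least $\delta r/2$ neurons lie in $\mathcal K_\tau$ and fewer than $2k$ are kept. Then at least $\delta r/4$ neurons in $\mathcal K_\tau$ are rejected. By \eqref{claim}, this has probability at most $2^rn^{-\gamma\delta r/8}\le e^{-Mr}$.

If $2k$ neurons are kept, let $\Psi$ be the $n\times2k$ matrix of their vectors. The product of its singular values is at least $n^{-6k}$. Its entries are bounded by a constant, so $\|\Psi\|\le n$. Hence its $k$th largest singular value is at least $n^{-7}$. For any subspace of $\R^{2k}$ of dimension less than $k$, some row of $\Psi$ is then at distance at least $n^{-8}$ from it.

The rows of $\Psi$ are coordinate projections of the vectors $\tilde h_1(X_i)$. We can thus select $k$ of these vectors, one after another, so that \eqref{indep} holds. The selection depends only on $U$ and the inputs. By Theorem \ref{persist} and $n\le H_n$, the conditional probability of $\mathcal B$ given such a $U$ is at most $e^{-Mr}$.
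\end{proof}

\subsection{The kinks come close to the data}\label{B3}

Call $u\in\R^{d+1}$ \emph{stable} if the numbers $u^\top\tilde X_i$, $i\in[n]$, are all positive or all negative. Let $\lambda(u):=1$ in the first case and $\lambda(u):=\nu$ in the second. Let $\mathcal S:=\{j:u_j\text{ is stable}\}$, let $W_{2,j}$ be the $j$th column of $W_2$, and put
\[
\Gamma:=\sum_{j\in\mathcal S}\lambda(u_j)^2u_ju_j^\top,\qquad A:=\sum_{j\in\mathcal S}\lambda(u_j)W_{2,j}u_j^\top .
\]
For a constant $R\ge1$, define
\[
\mathcal G:=\big\{|\mathcal S|\ge7r/8,\quad\|U\|_F^2\le R^2r/4,\quad\|A\|_F\le R^2sr,\quad\Gamma\succeq(2r/R)I\big\}.
\]

\begin{lemma}\label{regular}
If $R$ is large enough, then $\Pi_n(\mathcal B\setminus\mathcal G)\toP0$.
\end{lemma}

\begin{proof}
It suffices to show that $\Pi(\mathcal B\setminus\mathcal G)=O(e^{-Mr})$. Lemma \ref{few} with $\delta=1/8$ handles the first condition. For large $R$, Gaussian concentration gives $\|U\|_F\le R\sqrt r/2$ and $\|W_2\|\le Rs\sqrt r$, except with probability $2e^{-Mr}$. These bounds imply the second and third conditions.

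In an $m\times(d+1)$ standard Gaussian matrix, the squared distance from a column to the span of the others is chi-squared with $m-d$ degrees of freedom. The least singular value is at least $(d+1)^{-1/2}$ times the smallest of these distances. It is therefore below $t\sqrt m$ with probability at most $(d+1)(Ct)^{m-d}$. Take $t$ small and use a union bound over the subsets of $[r]$. Except with probability $e^{-Mr}$, we get $\sum_{j\in\mathcal J}u_ju_j^\top\succeq crI$ for every $\mathcal J\subset[r]$ with $|\mathcal J|\ge r/4$.

If $\nu>0$, take $\mathcal J=\mathcal S$. If $\nu=0$, take $\mathcal J=\{j\in\mathcal S:u_j^\top\tilde X_1>0\}$. By Hoeffding's inequality, at least $3r/8$ neurons are positive at $X_1$, except with probability $e^{-r/32}\le e^{-Mr}$, and then $|\mathcal J|\ge r/4$. In both cases the fourth condition holds for large $R$.
\end{proof}

\begin{lemma}\label{switch}
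Let $\mathcal T$ be a Borel set of stable vectors in the unit ball. Then
\[
\Pi_n\big(\mathcal G\cap\{u_j\notin\mathcal T\text{ for all }j\in[r]\}\big)\le\frac{C}{r\vol(\mathcal T)},
\]
where $C$ depends only on $(R,d)$.
\end{lemma}

\begin{proof}
Fix the value of $\mathcal S$. Let $\xi$ collect $(u_j,W_{2,j})_{j\notin\mathcal S}$, the bias $b_2$ and all later layers. The second layer has pre-activation
\[
A\tilde X_i+\sum_{j\notin\mathcal S}W_{2,j}\,\rho(u_j^\top\tilde X_i)+b_2
\]
at $X_i$. So the density of $\Pi_n$ with respect to $\Pi$ is a function $\ell_{\mathcal S}(A,\xi)$. Under $\Pi$ and given $(U,\xi)$, the rows of $A$ are i.i.d.\ $N(0,s^2\Gamma)$. Where $\Gamma$ is invertible, the posterior density of $((u_j)_{j\in\mathcal S},A,\xi)$ is therefore proportional to
\begin{equation}\label{dens}
\ell_{\mathcal S}(A,\xi)\prod_{j\in\mathcal S}e^{-|u_j|^2/2}\cdot p(A;\Gamma),\qquad p(A;\Gamma):=(\det\Gamma)^{-r/2}\exp\Big\{-\frac{\operatorname{tr}(A\Gamma^{-1}A^\top)}{2s^2}\Big\}.
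\end{equation}
The reference measure is Lebesgue measure for the stable $u_j$ and for $A$, and the prior for $\xi$.

Let $E$ be the event in the statement, and put
\[
E_j:=E\cap\{j\in\mathcal S,\ |u_j|\le R\},\qquad E_j':=\{u_j\text{ is the only row of $U$ in }\mathcal T\}.
\]
On $E_j$, the matrix $\Gamma_-:=\Gamma-\lambda(u_j)^2u_ju_j^\top$ satisfies $\Gamma_-\succeq(r/R)I$. For $|v|\le R$, the rank-one update formulas for the determinant and the inverse give
\[
\Big|\log\frac{p(A;\Gamma_-+vv^\top)}{p(A;\Gamma_-)}\Big|\le\frac r2v^\top\Gamma_-^{-1}v+\frac{|A\Gamma_-^{-1}v|^2}{2s^2}\le\frac{R^3+R^8}2 .
\]
Take a point of $E_j$ and replace $u_j$ by any $u\in\mathcal T$, keeping $A$, $\xi$ and the other rows fixed. The set $\mathcal S$ does not change, the new point lies in $E_j'$, and \eqref{dens} is multiplied by at least a constant $c(R)>0$. Integrate over $u\in\mathcal T$, over $|u_j|\le R$ and over the other variables, and sum over $\mathcal S$. We obtain
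\[
\vol(\mathcal T)\,\Pi_n(E_j)\le C\,\Pi_n(E_j').
\]
The events $E_j'$ are disjoint. Every point of $E$ belongs to at least $7r/8-r/4\ge r/2$ of the events $E_j$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{One kink is enough}\label{B4}

\begin{lemma}\label{point}
In each of the three models, if $(x_n)$ is as in Theorem \ref{main}, then
\[
\sup_{y\in\R}\Pi_n\big(\mathcal B\cap\{|f_\theta(x_n)-y|\le H_n\}\big)\toP0 .
\]
\end{lemma}

\begin{proof}
Let $V:=\spn\{\tilde h_1(X_i):i\in[n]\}$ and $D:=\dist(\tilde h_1(x_n),V)$. We first show that
\begin{equation}\label{off}
\Pi_n(\mathcal B\cap\{D<n^{-2}\})\toP0 .
\end{equation}
The vectors $u$ with $u^\top\tilde x>0$ on a fixed cube containing $\X$ and all $x_n$ form an open cone. Choose fixed balls $\mathcal T_1,\dots,\mathcal T_{d+1}$ inside this cone and the unit ball, with linearly independent centers. Make them so small that any selection of one vector from each has least singular value at least some $c>0$. Also let
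\[
\mathcal T_0:=\big\{u:\ |u|\le1,\ \max_iu^\top\tilde X_i<0,\ u^\top\tilde x_n\ge1/n\big\}.
\]
Then $\vol(\mathcal T_0)\ge v_n(x_n)-C/n$, so $r\vol(\mathcal T_0)\to\infty$ in probability.

By Lemmas \ref{regular} and \ref{switch}, on $\mathcal B$ and outside an event of vanishing posterior probability, each $\mathcal T_m$ contains a row $u_{j_m}$. Write $u_{j_0}=\sum_{m=1}^{d+1}t_mu_{j_m}$, where $|t|\le1/c$. The linear functional
\[
h\mapsto h^{(j_0)}-\nu\sum_{m=1}^{d+1}t_mh^{(j_m)}
\]
has bounded norm and vanishes at every $\tilde h_1(X_i)$. At $\tilde h_1(x_n)$ it equals $(1-\nu)u_{j_0}^\top\tilde x_n\ge(1-\nu)/n$. This proves \eqref{off}.

Let $\omega:=(U,G_2P_V,\Phi)$. The likelihood depends on $\theta$ only through $\omega$. So the conditional law of $\theta$ given $\omega$ is the same under $\Pi_n$ as under $\Pi$. Under this conditional law,
\[
f_\theta(x_n)=\Phi\big(sG_2P_V\tilde h_1(x_n)+sDg\big),\qquad g\sim N(0,I_r).
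\]
Put $Q(\omega):=\sup_y\Pi(|f_\theta(x_n)-y|\le H_n\mid\omega)$. Fix $\delta\in(0,1)$, and let $k=\lceil\eta r\rceil$ with $\eta\le\eta_0$ so small that $\delta^{-k}\le e^{Mr/2}$.

Draw $k$ independent copies of $g$. Given $\omega$, the $k$ resulting outputs are all within $2H_n$ of the first with probability at least $Q(\omega)^k$. Under $\Pi$ and given $U$, these outputs have the joint law in Theorem \ref{persist}, with
\[
y_i:=(P_V\tilde h_1(x_n),\,De_i)\in\R^{r+1}\times\R^k,
\]
where $e_i$ is the $i$th unit vector. The $y_i$ satisfy \eqref{indep} when $D\ge n^{-2}$. Therefore $\E_\Pi[Q^k\,\mathbb I(D\ge n^{-2})]\le e^{-Mr}$, and
\[
\Pi(Q>\delta,\ D\ge n^{-2})\le e^{-Mr/2}.
\]
This event has posterior probability tending to zero. The supremum in the statement is at most
\[
\delta+\Pi_n(Q>\delta,\ D\ge n^{-2})+\Pi_n(\mathcal B\cap\{D<n^{-2}\}).
\]
Since $\delta$ is arbitrary, the lemma follows from \eqref{off}.
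\end{proof}

\subsection{Proofs of the theorems and the corollary}\label{B5}

\begin{proof}[Proof of Theorems \ref{linear} and \ref{main}]
Since $r=o(n)$, Theorem \ref{mass} and Lemma \ref{transfer}b) give the bound on the training error. That bound implies $\max_i|f_\theta(X_i)|\le\max_i|Y_i|+C\sqrt n$. Hence $\Pi_n(\mathcal B)\toP1$ in model \eqref{G}. Theorem \ref{linear} now follows from Lemmas \ref{few} and \ref{transfer}a), and Theorem \ref{main} from Lemma \ref{point}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{L2}]
Let $t:=(rn^{1/\kappa})^{-1/2}$, so that $nt^\kappa\to0$ and $rt\to\infty$. With probability tending to one, no training input lies in $[a-t,a]^d$. Then the affine functions
\[
x\mapsto b-\sum_{j=1}^dw^{(j)}(a-x^{(j)}),\qquad w\in[1,2]^d,\quad b\in[t/2,t],
\]
are negative at all training inputs. They are positive on $\mathcal C_n:=[a-t/(8d),a]^d$. Scaling their coefficient vectors into the unit ball, we get
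\begin{equation}\label{corner}
\inf_{x\in\mathcal C_n}v_n(x)\ge ct
\end{equation}
with probability tending to one.

Theorem \ref{main} applies to every sequence $x_n\in\mathcal C_n$. So $\sup_{x\in\mathcal C_n}\E_0\Pi_n(|f_\theta(x)|\le H_n)\to0$. By Fubini's theorem and Markov's inequality, with posterior probability tending to one, $|f_\theta|>H_n$ on at least half of the $\PX$-mass of $\mathcal C_n$. This mass is at least $n^{-C}$, which proves the lower bound.

For the upper bound, fix $x\in\X$. Under the prior,
\[
|\tilde h_{l+1}(x)|^2=s^{-2}+\chi Z_l|\tilde h_l(x)|^2,
\]
where $Z_l$ is independent of $\tilde h_l(x)$ and is an average of $r$ i.i.d.\ sub-exponential variables with mean one. For a small constant $\delta>0$ and $m:=\delta r$, we have $\E Z_l^m\le\E e^{m(Z_l-1)}\le e^{C\delta m}$. The same bound holds for $|h_1(x)|^2/(rm_\nu|\tilde x|^2)$. Choose $\delta$ with $e^{C\delta}\le\chi_0^\epsilon$. Given the hidden layers, $f_\theta(x)$ is $N(0,s^2|\tilde h_L(x)|^2)$. Minkowski's and Jensen's inequalities then give
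\[
\E_\Pi\|f_\theta\|_{2,\PX}^{2m}\le\sup_{x\in\X}\E_\Pi|f_\theta(x)|^{2m}\le\big(n^C\chi^{(1+\epsilon)L}\big)^m .
\]
Thus $\Pi(\|f_\theta\|_{2,\PX}>\frac12\chi^{(1/2+\epsilon)L})\le(4n^C\chi^{-\epsilon L})^{\delta r}\le e^{-Mr}$. Lemma \ref{transfer}a) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under \eqref{KK}, we have $r^\kappa/n\to\infty$ when $\kappa d>2(2\beta+d)$, which is the stated condition for both designs. Also, $L\log\chi\asymp\log^2n$. Part a) follows from Theorem \ref{L2}.

Part b) is a category argument in the manner of \citet{freedman}. After decreasing $c$, the quantity $\Xi_n(f_0):=\E_0\Pi_n(\|f_\theta\|_{2,\PX}>2e^{c\log^2n})$ tends to one for every smooth $f_0$. For fixed $n$, it is continuous in $f_0$, since $\PP_0^n$ depends continuously on $f_0$ in total variation. Hence
\[
\bigcap_{m\ge1}\bigcup_{n\ge m}\{f_0\in\mathcal H_d^\beta(K):\Xi_n(f_0)>1-1/m\}
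\]
is a $G_\delta$ set that contains all smooth members of the ball. These are dense. Indeed, replacing $f_0(x)$ by $f_0((1-\tau)x)$ and then convolving with a sufficiently narrow smooth probability kernel does not increase the H\"older norm, and the result converges uniformly to $f_0$ as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sup}]
By \eqref{corner}, Lemma \ref{point} applies to $x_n=(a,\dots,a)$. With posterior probability tending to one, either $\theta\notin\mathcal B$ or $|f_\theta(x_n)|>H_n$. In both cases $\|f_\theta\|_\infty>n\ge F$. So $|T_F\circ f_\theta|$ takes the value $F$ somewhere on $\X$, which gives both assertions.
\end{proof}

\section{Proof of Theorem \ref{sub}}\label{appC}

For real $z\ne z'$, let $t\in[\nu,1]$ be the difference quotient of $\rho$ between $z$ and $z'$. The quotient between $-z$ and $-z'$ is $1+\nu-t$, and $t^2+(1+\nu-t)^2\le2m_\nu$. So $\E(\rho(Z)-\rho(Z'))^2\le m_\nu\E(Z-Z')^2$ for every centered Gaussian pair $(Z,Z')$. Iterating over the layers gives
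\[
\E_\Pi(f_\theta(x)-f_\theta(0))^2\le\chi^L|x|^2 .
\]
Let $\mathcal N_n$ be the event that $f_\theta-f_\theta(0)$ exceeds $1/n$ in $\|\cdot\|_{2,\PX}$ or in $\|\cdot\|_{2,n}$. By Markov's inequality, $\Pi(\mathcal N_n)$ is smaller than every power of $1/n$.

Given the hidden layers, $f_\theta(0)$ is centered normal with variance $1+s^2|h_L(0)|^2$. The prior mean of this variance is at most $1/(1-\chi)$. Hence $\Pi(|f_\theta(0)|\le n^{-1/2})\ge cn^{-1/2}$, and Lemma \ref{transfer} applies with $\pi_n=cn^{-1/2}/2$. For every $\delta>0$, the posterior therefore concentrates on $\mathcal N_n^c\cap\{\hat R(\theta)\le\sigma_0^2+\delta\}$. On this set,
\[
\frac1n\sum_{i=1}^n(Y_i-\bar Y)^2+(f_\theta(0)-\bar Y)^2\le\sigma_0^2+\delta+o(1),
\]
where $\bar Y$ is the sample mean. The first term tends to $\sigma_0^2$ and $\bar Y$ tends to zero in probability. It follows that $\|f_\theta\|_{2,\PX}\le\sqrt\delta+o_P(1)$ on this set, which proves the theorem. \qed

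\end{document}
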